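\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem*{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\rmin}{r_{\min}}
\newcommand{\rmax}{r_{\max}}

\begin{document}
\title{The Comparison Complexity of Dynamic Sampling in Equilibrium with a Known Distribution of Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of exact event selection in a kinetic Monte Carlo simulation whose $N$ rates are in equilibrium with a known distribution $\rho$. In each step an event is sampled, after which this event and $u$ others receive fresh independent rates. We consider data structures that may compute with the rates and compare the results, but may not round a real number to an integer.

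For every $\rho$ and $N$, we prove that the optimal expected amortized time per step is $\Theta(1+u+\HH)$. Here $\HH$ is the entropy of the binary order of magnitude of the sampled rate, truncated below at the mean rate and above at about $N$ times the mean. For bounded $u$, the optimal number of comparisons involving rates is $\HH+O(1)$, and arbitrary yes/no questions do no better. For $\rho(r)\propto r^{-\beta}$ and $N\ge R=\rmax/\rmin$, we have $\HH=\log_2(1+\min\{\log_2R,\,1/|\beta-2|\})+O(1)$. In this model, the $O(\log\log R)$ bound of D'Ambrosio, Bodlaender and Barkema is therefore optimal at $\beta=2$, the one exponent that their cascade theorems leave out.

For $u=0$ we also find the exact constant. As $N\to\infty$, the optimal number of arbitrary yes/no questions per step, with no limit on other computation, tends to the mutual information between a fresh rate and its waiting time.
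\end{abstract}

\section{Introduction}

\paragraph*{The problem}
A kinetic Monte Carlo simulation repeatedly picks one of $N$ events, with probability proportional to its rate, and then changes a few rates. D'Ambrosio, Bodlaender and Barkema~\cite{DBB} asked which data structure does this fastest when the rates are known to follow a fixed distribution $\rho$ on an interval $[\rmin,\rmax]$. They gave upper bounds for several classes of distributions. In this paper, we give matching upper and lower bounds for every $\rho$ and $N$, under two assumptions: the simulation is in equilibrium with independently drawn new rates, and the data structure reaches its decisions by comparisons. We write $R=\rmax/\rmin$, and $\log$ is to base two.

\paragraph*{An illustrative example}
Consider $N$ particles that hop through a disordered medium, as in the trap model of Bouchaud~\cite{Bouchaud}. A particle behind an energy barrier $\Delta$ hops at rate $e^{-\Delta/k_BT}$. After each hop it meets a new barrier, which we take to be uniform in some interval. New rates then have a density proportional to $1/r$. A rate $r$ survives for an expected time $1/r$, so the rates that are present at a given moment have density $\rho(r)\propto1/r^2$. At low temperature, $R$ is very large.

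A binary tree on the particles takes $O(\log N)$ time per hop. It is better to group rates that agree up to a factor two, select a group, and use Acceptance-Rejection inside it~\cite{Slepoy}. With a balanced tree on the groups we obtain the Tree of Groups of~\cite{DBB}, which takes $O(\log\log R)$ time. Replacing the tree by a list gives the two cascade methods of~\cite{DBB}. For $\rho(r)\propto r^{-\beta}$, one of them is shown there to sample in constant expected time if $\beta>2$, and the other if $\beta<2$. Our example falls exactly between them.

Constant expected time is possible on a machine that can turn a rate into an array index, by rounding its logarithm or by reading its floating-point exponent. This is the setting of Hagerup et al.~\cite{HMM}, Matias et al.~\cite{MVN}, the Two Levels Acceptance-Rejection method of~\cite{DBB}, and Hafner and Meligrana~\cite{HM}. We will see for which distributions such an instruction is necessary, and that it is necessary in our example.

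The closest lower bound that we know of is due to Gan et al.~\cite{Gan}, who reduce sorting to dynamic subset sampling. Their idea also applies to sampling a single event. However, it needs an adversary who fills the structure with rates of very different magnitudes and then empties it, so it says nothing about rates that keep a prescribed distribution. Indeed, sorting takes about $\log N$ comparisons per item, while we show that $\log\log N+O(1)$ per step always suffice for independent particles in equilibrium. The lower bounds of Bringmann and Larsen~\cite{BL} and of Zhang~\cite{Zhang} concern static weights.

\paragraph*{Our main contributions}
We have three contributions, all under the two assumptions above.

First, we identify an entropy $\HH=\HH(\rho,N)$ that governs the problem. If a step changes the sampled rate and $u$ others, then its optimal expected amortized time is $\Theta(1+u+\HH)$, with absolute constants. The main part is the lower bound (Theorem~\ref{thm:lower}). It holds even if a comparison may be any yes/no question about the rates, and for bounded $u$ the number of questions is tight up to an additive constant. The proof shows that the order of the samples reveals the magnitudes of the rates, however heavy the tail of $\rho$ is. The upper bound (Theorem~\ref{thm:upper}) is a Tree of Groups whose shape is adapted to $\rho$. Trees shaped by firing frequencies were used earlier, on individual events, by Thanh and Zunino~\cite{TZ}.

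Second, for $u=0$ we determine the exact limit, as $N\to\infty$, of the optimal number of yes/no questions per step (Theorem~\ref{thm:exact}). This result counts only questions, and not time.

Third, we evaluate these quantities for power laws (Theorem~\ref{thm:power}). Our example turns out to be asymptotically the hardest distribution. For $N\to\infty$ and then $R\to\infty$, it needs
\[
\log\ln R-(1+\gamma)\log e+o(1)
\]
questions per hop, with $\gamma$ Euler's constant.

\paragraph*{Organization of this paper.}
Section~\ref{sec:problem} fixes the model. We describe the data structure in Section~\ref{sec:structure} and prove that it is optimal in Section~\ref{sec:lower}. The exact constant is derived in Section~\ref{sec:exact}, and power laws are analysed in Section~\ref{sec:power}. Section~\ref{sec:conclusions} closes with open questions.

\section{Problem Statement and Assumptions}
\label{sec:problem}

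The events are numbered $1,\dots,N$, with $N\ge2$. The \emph{rate distribution} $\rho$ is any probability distribution on $[\rmin,\rmax]$, where $0<\rmin\le\rmax<\infty$. We denote its mean by $\mu$. Fast events are sampled more often, so rates leave the system according to
\begin{equation}
\rho^*(dr)=\frac{r}{\mu}\,\rho(dr).
\end{equation}
To keep the distribution of the rates unchanged, we replace them by draws from $\rho^*$.

\paragraph*{The simulation}
Each event $i$ has a fixed set $\Gamma(i)$ of $u\ge0$ other events, its \emph{neighbors}. These sets are arbitrary and need not be symmetric. Let $x_t$ be the vector of rates after step $t$, and let $S(x)=\sum_ix(i)$. Step $t\ge1$ has two parts:
\begin{itemize}
\item[a)] the data structure returns an event $Y_t$;
\item[b)] event $Y_t$ is updated to a new rate $X_t$ drawn from $\rho^*$, and each of its neighbors is updated to a new rate drawn from $\rho$.
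\end{itemize}
The new rates are independent of each other and of $x_0$. Let $\nu_i$ be the product distribution with $\rho^*$ in coordinate $i$ and $\rho$ elsewhere. We draw $x_0$ from
\begin{equation}
\label{eq:pi}
\pi(dx)=\frac1N\sum_i\nu_i(dx)=\frac{S(x)}{N\mu}\,\rho^N(dx).
\end{equation}
This is how $N$ independent rates from $\rho$ look at a moment at which an event occurs.

The \emph{input} $W$ consists of $x_0$ and the list of all new rates in order of arrival. We require the data structure to be \emph{exact}: for every fixed input with entries in $[\rmin,\rmax]$,
\begin{equation}
\Pr[Y_t=i\mid Y_1,\dots,Y_{t-1}]=\frac{x_{t-1}(i)}{S(x_{t-1})}.
\end{equation}
The joint distribution of the input and the samples is then the same for all data structures. The samples have the distribution of the sequence of firings in the \emph{continuous-time process}, in which each event fires at its current rate and every firing is followed by part b).

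\begin{lemma}[Equilibrium]
\label{lem:equilibrium}
\leavevmode
\begin{itemize}
\item[(a)] For each $t\ge1$, the event $Y_t$ is uniform. Given $Y_t=i$, both $x_{t-1}$ and $x_t$ have distribution $\nu_i$. In particular, $x_t$ has distribution $\pi$.
\item[(b)] The distribution $\rho^N$ is stationary for the continuous-time process, also if the sets $\Gamma(i)$ differ in size. From this start, the expected number of firings of any one event up to time $s$ is $\mu s$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $P_i$ be the transition kernel that redraws the rates of $i$ and its neighbors. It preserves $\nu_i$, and we have $x(i)\rho^N(dx)=\mu\,\nu_i(dx)$.
\begin{itemize}
\item[(a)] If $x_{t-1}$ has distribution $\pi$, then $\Pr[x_{t-1}\in dx,\,Y_t=i]=\pi(dx)\,x(i)/S(x)=\nu_i(dx)/N$. Now apply $P_i$ and use induction.
\item[(b)] The rates are bounded, and for every bounded $f$ the generator satisfies
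\[
\int\sum_ix(i)\,(P_if-f)\,d\rho^N=\mu\sum_i\int(P_if-f)\,d\nu_i=0 .
\]
Thus $\rho^N$ is stationary, and each event has expected rate $\mu$ at all times.\qedhere
\end{itemize}
\end{proof}

\paragraph*{The machine}
The data structure may depend on $N$, $\Gamma$ and $\rho$, and it has a random seed $\omega$ that is independent of $W$. It learns about the rates through \emph{tests}. A test is any measurable yes/no question about the seed and the rates received so far. The next action, which is to make a test, finish an update or return an event, is determined by the seed and the earlier answers.

This includes the real RAM without a floor function, where the tests are comparisons between real registers. It still does so if we add logarithms, exponentials or any other real functions. We measure time on this real RAM, and an update takes at least one unit of time. Our upper bound on time uses only arithmetic, comparisons, uniform reals from $[0,1]$ and uniform integers from a given range.

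The bounds on time do not apply to a machine that rounds reals to integers in one step. The bounds on tests do apply to it, if a rounding with $b$ possible results is counted as $\lceil\log b\rceil$ tests.

The \emph{cost per step} is the $\limsup$, as $T\to\infty$, of the expected cost of the first $T$ steps divided by $T$.

\begin{prob}
Given $\rho$, $N$ and $\Gamma$, how many tests and how much time per step does an exact data structure need?
\end{prob}

We write $H(\cdot)$, $h(\cdot)$, $I(\cdot\,;\cdot)$ and $D(\cdot\|\cdot)$ for entropy, differential entropy, mutual information and relative entropy, all in bits; see~\cite{CT}. The geometric distribution has the largest entropy for its mean, so a non-negative integer variable $Z$ satisfies
\begin{equation}
\label{eq:maxent}
H(Z)\le\log\bigl(e\,(1+E[Z])\bigr).
\end{equation}

\section{Data Structure}
\label{sec:structure}

\subsection{Exponential grouping from the mean}
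We use exponential grouping as in~\cite{DBB,Slepoy}, but we start at the mean rate and stop at about the mean total rate. Let $n=\lceil\log N\rceil$. The \emph{group} of a rate $r>0$ is
\begin{equation}
\kappa(r)=\min\bigl\{n+1,\ \max\{0,\lceil\log(r/\mu)\rceil\}\bigr\}.
\end{equation}
Group $0$ holds all rates up to $\mu$. For $1\le k\le n$, group $k$ holds the rates in $(2^{k-1}\mu,2^k\mu]$. Group $n+1$, the \emph{overflow group}, holds the rest. Let $m_k$ be the probability of group $k$ under $\rho^*$. The quantity in our bounds is
\begin{equation}
\HH=\HH(\rho,N)=\sum_{k=0}^{n+1}m_k\log\frac1{m_k}.
\end{equation}

\subsection{Biased Tree of Groups}
Gilbert and Moore~\cite{GM} showed that, for positive weights $q_k$ with sum at most one, there is a binary tree whose $k$th leaf from the left has depth at most $\log(1/q_k)+2$. We take $q_k=m_k/2+2^{-k-2}$. This gives a search tree on the groups with depths
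\begin{equation}
\label{eq:depth}
d_k\le\min\{\log(1/m_k)+3,\ k+4\}.
\end{equation}
Each leaf keeps the events of its group in a dynamic array. An event in a group $k\le n$ has \emph{capacity} $2^k\mu$, and an event in the overflow group has capacity zero. Each node stores the total capacity below it, as an integer multiple of $\mu$. Let $A$ be the capacity at the root. A separate variable $B$ holds the total rate of the overflow group.

To update an event, we remove it from its array, find its new group by comparing its rate with the group boundaries along a path of the tree, and append it there. We then correct $B$ and the capacities on the two paths.

Sampling is done in rounds, until an event is returned. With probability $B/(A+B)$, a round returns an event of the overflow group, chosen in proportion to its rate by a linear search. Otherwise, it walks down the tree in proportion to the capacities, picks a uniform event from the group that it reaches, and returns it with probability equal to its rate divided by its capacity. The walk makes no tests, since the capacities are already known.

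\begin{thm}[Biased Tree of Groups]
\label{thm:upper}
The Biased Tree of Groups is exact and uses $O(N)$ space. In the simulation of Section~\ref{sec:problem}:
\begin{itemize}
\item[(a)] it makes at most $\HH+5u+11$ tests per step;
\item[(b)] it takes $O(1+u+\HH)$ time per step.
\end{itemize}
\end{thm}
\begin{proof}
Let $x$ be the current rates and $S=S(x)$. A round returns each event $i$ with probability $x(i)/(A+B)$, so the method is exact. The bound on space is clear.
\begin{itemize}
\item[(a)] Group $0$ has total capacity at most $N\mu$, and all other capacities are at most twice the corresponding rates. The expected number of rounds, given $x$, is therefore
\[
\frac{A+B}{S}\le2+\frac{N\mu}{S}.
\]
By Lemma~\ref{lem:equilibrium} and Equation~\eqref{eq:pi}, we have $E[N\mu/S]=1$. Hence we expect at most three rounds, each with at most two tests apart from the linear search. By Markov's inequality, a rate drawn from $\rho$ is in the overflow group with probability at most $1/N$. Under $\pi$, this group thus has expected size at most two. Sampling takes at most $8$ tests in expectation.

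By \eqref{eq:depth}, finding the group of $X_t$ takes $\sum_km_kd_k\le\HH+3$ tests in expectation. Since $k\le2^{k-1}$ for all integers $k\ge1$, we have $\kappa(r)\le r/\mu$. A rate drawn from $\rho$ therefore has expected depth at most $5$, which accounts for the neighbors.

\item[(b)] By Lemma~\ref{lem:equilibrium}(a), the old rates of $Y_t$ and its neighbors have the same distributions as the new ones. The updates therefore take $O(1+u+\HH)$ expected time, with the resizing of arrays amortized as usual.

It remains to count the walks. Given $x$, the expected number of walks that end in group $k$ is the total capacity of this group divided by $S$. For $1\le k\le n$, this is at most twice the probability that the sample is in group $k$, so its average is at most $2m_k$. For $k=0$, its average is at most $E[N\mu/S]=1$. The expected total length of the walks is at most $d_0+2\sum_km_kd_k=O(1+\HH)$.\qedhere
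\end{itemize}
\end{proof}

Note that each neighbor costs only constant time, whatever $\rho$ is.

\section{Lower Bound}
\label{sec:lower}
Imagine an observer who sees the samples but not the rates. Whatever this observer learns about the rates, the data structure must have learned through tests. We first make this standard argument precise, and then show that the observer learns almost $\HH$ bits in each step.

\subsection{Tests and information}

\begin{lemma}
\label{lem:information}
For every exact data structure, the expected number of tests in the first $T$ steps, including the initialization, is at least $\sum_{t=1}^TI(X_t;Y_1,\dots,Y_T)$.
\end{lemma}
\begin{proof}
Let $Y=(Y_1,\dots,Y_T)$, and let $\alpha$ be the string of answers obtained until $Y_T$ is returned. We may assume that its expected length is finite. For a fixed seed, the possible values of $\alpha$ form a prefix-free set and determine $Y$. As the seed is independent of $W$,
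\[
E|\alpha|\ge H(\alpha\mid\omega)\ge I(W;\alpha\mid\omega)=I(W;\alpha,\omega)\ge I(X_1,\dots,X_T;Y).
\]
The $X_t$ are independent, so by the chain rule the last term is at least $\sum_tI(X_t;Y)$.
\end{proof}

\subsection{Guessing a rate from the samples}
\label{sec:guess}
The total rate has mean $N\mu$, so an event of rate $r$ should be sampled again after about $N\mu/r$ steps. The observer inverts this relation. Let $L_t$ be the number of steps for which the rate $X_t$ survives, i.e., the least $s\ge1$ such that $Y_t\in\{Y_{t+s}\}\cup\Gamma(Y_{t+s})$. The guess for the group $K_t=\kappa(X_t)$ is
\begin{equation}
\hat K_t=
\begin{cases}
\kappa(N\mu/L_t)&\text{if $L_t\le N$ and $Y_{t+L_t}=Y_t$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
It depends only on $Y_t,\dots,Y_{t+N}$.

The difficulty is that the total rate need not be close to $N\mu$. If $\rho$ has a heavy tail, it can be far smaller most of the time. We get around this by counting only the events that are slower than $X_t$. Their share of the mean total rate is the quantile of $X_t$ under $\rho^*$, and a quantile is rarely small.

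\begin{lemma}
\label{lem:guess}
For all $\rho$, $N$, $\Gamma$ and $t\ge1$, we have $E|K_t-\hat K_t|\le2\log(u+1)+11$.
\end{lemma}
\begin{proof}
We drop the index $t$ from $X_t$, $L_t$, $K_t$ and $\hat K_t$, and put $v=\log(u+1)$. Condition on $Y_t=i$. By Lemma~\ref{lem:equilibrium}(a), the rate $X$ has distribution $\rho^*$, and the other rates have distribution $\rho^{N-1}$ independently of it.

We generate the following samples in continuous time, starting at time $0$. Let the \emph{background} be the continuous-time process on the other $N-1$ events, with $i$ deleted from all neighbor sets. It is independent of $X$, and it is stationary by Lemma~\ref{lem:equilibrium}(b). Let $\tau=\xi/X$, with $\xi$ an independent exponential variable of mean one. Until the rate of $i$ is replaced, the other events follow the background. Event $i$ fires at time $\tau$, unless it is \emph{interrupted}, which means that some $j$ with $i\in\Gamma(j)$ fires in the background before $\tau$.

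Let $F$ be the number of firings of the background before $\tau$, and let $K'=\kappa(N\mu/(1+F))$. If $i$ is interrupted, then $\hat K=0$. If not, then $L=1+F$ and $\hat K=K'$; for $L>N$ both sides are zero. Hence
\begin{equation}
\label{eq:split}
|K-\hat K|\le K\cdot\mathbf 1[\text{interrupted}]+|K-K'|.
\end{equation}

\emph{Interruptions.} Suppose that $i$ is a neighbor of $c_i$ events. Given $X$, the expected number of their firings before $\tau$ is $c_i\mu/X$. The event $i$ is uniform and independent of $X$, and the $c_i$ have average $u$. Given only $X$, the probability of an interruption is thus at most $u\mu/X$. If $K\ge1$, then $X>2^{K-1}\mu$, and this probability is at most $2^{v+1-K}$. Therefore
\begin{equation}
\label{eq:interrupt}
E\bigl[K\cdot\mathbf 1[\text{interrupted}]\bigr]\le\max_{k\ge0}\;k\min\{1,2^{v+1-k}\}\le v+2,
\end{equation}
where we use that $(v+1+y)2^{-y}\le v+2$ for $y\ge0$.

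\emph{Reduction to a ratio.} Put $a=N\mu/X$ and $V=(1+F)/(1+a)$. For all $r,r'>0$ we have $|\kappa(r)-\kappa(r')|\le\lceil|\log(r/r')|\rceil$. The groups of $X$ and $N\mu/(1+a)$ differ by at most two. Indeed, for $a\ge1$ these two numbers are within a factor two, and for $a<1$ both exceed $N\mu/2$, so that both groups lie between $n-1$ and $n+1$. It follows that
\begin{equation}
\label{eq:ratio}
|K-K'|\le3+|\log V|=3+\log^+V+\log^+(1/V),
\end{equation}
where $\log^+y=\max\{0,\log y\}$.

\emph{The ratio is not large.} By stationarity, $E[F\mid X]=(N-1)\mu/X\le a$. So $E[V]\le1$, and Jensen's inequality gives
\begin{equation}
\label{eq:large}
E[\log^+V]\le E[\log(1+V)]\le1.
\end{equation}

\emph{The ratio is not small.} We realize the background with clocks. Each rate comes with an independent exponential clock of that rate, which is cancelled if the rate is replaced before the clock rings. Let $Z$ be the number of initial clocks that are set to a time before $\tau$. Each of these $Z$ rates is replaced before $\tau$, and one firing replaces at most $u+1$ rates. Hence
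\begin{equation}
\label{eq:ZF}
1+Z\le(u+1)(1+F).
\end{equation}
Given $X$ and $\xi$, the variable $Z$ is binomial with $N-1$ trials and success probability $p=\int(1-e^{-\xi r/X})\,\rho(dr)$. For $r\le X$, concavity gives $1-e^{-\xi r/X}\ge(1-e^{-\xi})\,r/X$. Thus
\begin{equation}
p\ge\frac{1-e^{-\xi}}{X}\int_{r\le X}r\,\rho(dr)=\frac\mu X\,U_1U_2,
\qquad U_1=1-e^{-\xi},\quad U_2=\rho^*\bigl([\rmin,X]\bigr).
\end{equation}
Each of $U_1$ and $U_2$ is a distribution function evaluated at its own random variable. So $\Pr[U_j\le y]\le y$ for all $y\ge0$, and $E[\log(1/U_j)]\le\log e$. For the binomial variable,
\[
E\Bigl[\frac1{1+Z}\Bigm|X,\xi\Bigr]=\frac{1-(1-p)^N}{Np}\le\frac1{Np}\le\frac1{a\,U_1U_2}.
\]
We use $(1+a)/(1+Z)\le1+a/(1+Z)$, then \eqref{eq:ZF}, and Jensen's inequality given $X$ and $\xi$. This yields
\begin{equation}
\label{eq:small}
E[\log^+(1/V)]\le v+E\Bigl[\log\Bigl(1+\frac1{U_1U_2}\Bigr)\Bigr]\le v+1+2\log e\le v+5.
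\end{equation}

Substituting \eqref{eq:interrupt}, \eqref{eq:ratio}, \eqref{eq:large} and \eqref{eq:small} in \eqref{eq:split} gives $E|K-\hat K|\le(v+2)+3+1+(v+5)=2v+11$.
\end{proof}

The lower bound follows from these two lemmas.

\begin{thm}[Lower bound]
\label{thm:lower}
For all $\rho$, $N$, $\Gamma$ and $T\ge N$, the expected number of tests that an exact data structure makes in the first $T$ steps of the simulation of Section~\ref{sec:problem}, including the initialization, is at least
\[
(T-N)\,\bigl(\HH-\log\log(2u+2)-7\bigr).
\]
\end{thm}
\begin{proof}
Again let $v=\log(u+1)$. The difference $K_t-\hat K_t$ is determined by its absolute value and one sign bit. By Lemma~\ref{lem:guess} and \eqref{eq:maxent},
\[
H(K_t\mid\hat K_t)\le1+\log\bigl(e(2v+12)\bigr)\le\log\bigl(24e(v+1)\bigr)\le\log\log(2u+2)+7.
\]
For $t\le T-N$, the guess $\hat K_t$ is a function of $Y_1,\dots,Y_T$. Hence
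\[
I(X_t;Y_1,\dots,Y_T)\ge I(K_t;\hat K_t)=\HH-H(K_t\mid\hat K_t).
\]
Sum over these $t$ and apply Lemma~\ref{lem:information}.
\end{proof}

A step takes at least as much time as it makes tests, and it also performs $u+1$ updates. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give the following.

\begin{corollary}
\label{cor:optimal}
For the simulation of Section~\ref{sec:problem}, the optimal time per step on the real RAM without a floor function is $\Theta(1+u+\HH)$, with absolute constants. For bounded $u$, the optimal number of tests per step is $\HH+O(1)$, uniformly in $\rho$ and $N$.
\end{corollary}

\section{The Exact Cost for Independent Events}
\label{sec:exact}
For $u=0$ and many events, we can remove the additive constant. Let $C_N$ be the infimum, over all exact data structures, of the number of tests per step. As before, let $X$ have distribution $\rho^*$ and let $\tau=\xi/X$ be its waiting time. We will show that $C_N$ tends to $I(X;\tau)$. This mutual information also appears in the work of Weissman et al.~\cite{WKP}, on a Poisson channel whose intensity changes only at its arrivals.

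The idea is to draw waiting times without learning the rates first. This is an instance of channel simulation~\cite{BSST,HJMR}, for which we use the following result.

\begin{lemma}[Li and El Gamal, see the proof of Theorem 1 in~\cite{LE}]
\label{lem:simulation}
Let $P$ and $Q$ be distributions on $\mathbb R^b$ with $D(Q\|P)<\infty$. Let $z_1,z_2,\dots$ be independent draws from $P$, and let $s_1<s_2<\cdots$ be the points of an independent Poisson process of rate one. Let $J$ be the index that minimizes $s_j\big/\frac{dQ}{dP}(z_j)$. Then $z_J$ has distribution $Q$, and $E[\log J]\le D(Q\|P)+2$.
\end{lemma}

Suppose that $P$ is known and that $Q$ depends on the rates. We take the $z_j$ and $s_j$ from a fresh part of the seed. The prefix-free $\delta$-code of Elias~\cite{Elias} encodes $J$ in at most $\log J+2\log(1+\log J)+1$ bits, and we can ask for each of these bits with one test. By Jensen's inequality, we obtain a draw from $Q$ with an expected number of tests of at most
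\begin{equation}
\label{eq:batch}
D(Q\|P)+2\log\bigl(D(Q\|P)+3\bigr)+3.
\end{equation}
The last two terms become negligible if we treat many events at once.

\paragraph*{The Waiting Room method}
We simulate the continuous-time process. An event is either \emph{scheduled} or \emph{waiting}. A scheduled event has a known firing time, as in the method of Gibson and Bruck~\cite{GB}. A waiting event of rate $r$ is handled by thinning~\cite{LS}: it receives proposals at rate $\rmax$, and at each proposal one test makes it fire with probability $r/\rmax$.

An event that fires is returned as the next sample, and is waiting from then on. As soon as $b=\lceil\sqrt N\rceil$ events are waiting, we schedule them as one batch. We draw their remaining waiting times with Lemma~\ref{lem:simulation}. Here $Q$ is the product of the exponential distributions with their current rates, and $P$ is the product of copies of the distribution $P_\tau$ of $\tau$. At the start, all $N$ events are scheduled in the same way, as a single batch.

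\begin{thm}[Exact cost]
\label{thm:exact}
Let $u=0$ and fix $\rho$. If only tests are counted, then $\lim_{N\to\infty}C_N=I(X;\tau)$. More precisely:
\begin{itemize}
\item[(a)] $C_N\le I(X;\tau)+O(\log N/\sqrt N)$, with a constant that depends only on $R$;
\item[(b)] $\liminf_{N\to\infty}C_N\ge I(X;\tau)$.
\end{itemize}
\end{thm}
\begin{proof}
\leavevmode
\begin{itemize}
\item[(a)] Fix the input. Given the past, the times drawn for a batch are independent exponential variables with the correct rates. They are memoryless, so, given the firings and proposals so far, every event fires at its current rate, whether it is scheduled or waiting. The Waiting Room method is therefore exact.

A step has expected duration at most $1/(N\rmin)$, and proposals arrive at a total rate of at most $b\,\rmax$. They cost at most $bR/N$ tests per step.

Let $\delta(r)\ge0$ be the relative entropy of the exponential distribution of rate $r$ with respect to $P_\tau$. Then $E[\delta(X)]=I(X;\tau)$. The density of $P_\tau$ at $s$ is at least $\rmin e^{-\rmax s}$, so $\delta(r)\le\log R+R\log e$. For a batch, $D(Q\|P)$ is the sum of $\delta(r)$ over its rates. The initial batch is a one-time cost. In $T$ steps there are at most $T/b$ further batches, and each of $X_1,\dots,X_T$ occurs in at most one of them. By \eqref{eq:batch}, the expected number of tests for these batches is at most
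\[
\sum_{t=1}^TE[\delta(X_t)]+\frac Tb\,O(\log b)=T\bigl(I(X;\tau)+O(\log N/\sqrt N)\bigr).
\]

\item[(b)] The variable $\hat\tau_t=\min\{L_t,N^2\}/(N\mu)$ is a function of $Y_t,\dots,Y_{t+N^2}$. By Lemma~\ref{lem:equilibrium}(a), the distribution of $(X_t,\hat\tau_t)$ does not depend on $t$. Letting $T\to\infty$ in Lemma~\ref{lem:information} gives $C_N\ge I(X_1;\hat\tau_1)$.

Use the construction in the proof of Lemma~\ref{lem:guess}. There are no interruptions, so $L_1=1+F$. Given $X$ and $\tau$, the count $F$ is a sum of $N-1$ independent copies of a variable that has mean $\mu\tau$ and does not depend on $N$. By the law of large numbers, $(X_1,\hat\tau_1)$ converges in distribution to $(X,\tau)$ as $N\to\infty$. Relative entropy is jointly lower semicontinuous under weak convergence~\cite{Posner}, and hence so is mutual information. This proves (b).\qedhere
\end{itemize}
\end{proof}

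\section{Analysis of Power Laws}
\label{sec:power}
The experiments in~\cite{DBB} use $\rho(r)\propto r^{-\beta}$ with $\beta\in\{-1,0,1,2,3\}$. We now evaluate our bounds for all real $\beta$. We read $1/|\beta-2|$ as $\infty$ when $\beta=2$.

\begin{thm}[Power laws]
\label{thm:power}
Let $R\ge2$.
\begin{itemize}
\item[(a)] Let $\rho(r)\propto r^{-\beta}$ on $[\rmin,\rmax]$, let $N\ge R$, and put $\ell=\min\{\log R,\,1/|\beta-2|\}$. Then $|\HH-\log(1+\ell)|\le5$.
\item[(b)] For every $N\ge2$, the supremum of $\HH$ over all distributions on $[\rmin,\rmax]$ is $\log\log\min\{N,R\}+O(1)$.
\item[(c)] For $\rho(r)\propto r^{-2}$ on $[\rmin,\rmax]$, we have $I(X;\tau)\ge\log\ln R-(1+\gamma)\log e$. As $R\to\infty$, no distribution on $[\rmin,\rmax]$ exceeds this bound by more than $o(1)$.
\end{itemize}
\end{thm}
\begin{proof}
\leavevmode
\begin{itemize}
\item[(a)] Let $G=\lceil\log(X/\mu)\rceil$. As $X/\mu\le R\le N$, we have $\kappa(X)=\max\{G,0\}$. For $j\ge1$, the definition of $\rho^*$ gives $\Pr[G\le-j]=\Pr[X\le2^{-j}\mu]\le2^{-j}$. Thus $\max\{-G,0\}$ has mean at most one, and by \eqref{eq:maxent},
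\[
H(G)-3\le\HH\le H(G).
\]
The variable $\log X$ has a density proportional to $2^{(2-\beta)y}$ on an interval of length $\log R$. Take an end of the interval at which the density is largest. Within distance $\ell$ of this end, the density is at least half its maximum. The maximum is therefore at most $2/\ell$, and so is the probability of any value of $G$. This gives $H(G)\ge\log\ell-1$, and hence $\HH\ge\max\{0,\log\ell-4\}\ge\log(1+\ell)-5$.

The distance from $\log X$ to the same end has mean at most $\min\{\log R,\,1/(|\beta-2|\ln2)\}\le2\ell$. So $G$ differs from its value at that end by an integer of fixed sign, whose absolute value has mean at most $2\ell+1$. By \eqref{eq:maxent}, $H(G)\le\log(1+\ell)+3$.

\item[(b)] Let $M=\min\{N,R\}$. At most $\log M+3$ groups have positive probability, which gives the upper bound. For the lower bound, apply (a) with $\beta=2$ to the interval $[\rmin,M\rmin]$.

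\item[(c)] Since $\ln\tau=\ln\xi-\ln X$, we have $I(X;\tau)=h(\ln\tau)-h(\ln\xi)$. The density of $\ln\xi$ is $\exp(y-e^y)$, so
\[
h(\ln\xi)=E[\xi-\ln\xi]\,\log e=(1+\gamma)\log e.
\]
The variable $-\ln X$ lies in an interval of length $\lambda=\ln R$. For $\beta=2$ it is uniform, and adding an independent variable does not decrease differential entropy. Hence $h(\ln\tau)\ge\log\lambda$.

For general $\rho$, widen the interval by $\sqrt\lambda$ at both ends and call the result $\Lambda$. Entropy is at most the cross-entropy with any density. We take the density $e^{-\operatorname{dist}(y,\Lambda)}/(\lambda+2\sqrt\lambda+2)$ and obtain
\[
h(\ln\tau)\le\log\bigl(\lambda+2\sqrt\lambda+2\bigr)+E\bigl[\max\{0,|\ln\xi|-\sqrt\lambda\}\bigr]\log e=\log\lambda+o(1).\qedhere
\]
\end{itemize}
\end{proof}

The Tree of Groups needs no rounding if it finds the group of a new rate by descending its own tree. Together with Corollary~\ref{cor:optimal}, this settles how far it can be improved in our model.

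\begin{corollary}
Let $u$ be bounded, let $N\ge R\ge4$, and let $\rho(r)\propto r^{-\beta}$ with $\beta$ fixed. For the simulation of Section~\ref{sec:problem} on the real RAM without a floor function, the optimal time per step is $\Theta(1)$ if $\beta\ne2$ and $\Theta(\log\log R)$ if $\beta=2$. In the second case, the Tree of Groups is optimal up to a constant factor.
\end{corollary}

The measurements in~\cite{DBB} suggested that the Cascade of Groups still samples in constant time at $\beta=2$. In equilibrium this cannot persist for large $R$, even with rounding. If $R$ is a power of two, then by Lemma~\ref{lem:equilibrium}(a) its $\log R$ groups are sampled equally often, so either cascade visits $(1+\log R)/2$ of them on average. The corollary shows that, without rounding, no other arrangement gives constant time per step.

\section{Conclusions}
\label{sec:conclusions}
We have determined the cost of exact dynamic sampling without rounding, for a simulation in equilibrium with independent new rates. It is given by one entropy of the rate distribution, and a Tree of Groups with a suitable shape attains it. With a bounded number of neighbors, a family of instances allows constant time per step in this model if and only if its entropies $\HH$ are bounded. For all other families, the constant-time methods depend on their ability to turn a rate into an index.

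Several questions remain. The Waiting Room method uses complicated tests, and we do not know the exact limit when each test compares a single rate with a threshold. We have not computed the exact limit for $u>0$. Finally, in many simulations a new rate is correlated with the old ones. The samples then help to predict it, and it would be interesting to know which quantity replaces $\HH$ in the running time.

\end{document}
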